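# Gaussian Gradient-Free Gossip Converges for All Convex Objectives Lipschitz on the Constraint Set Exactly When the Set Is Hyperbolic

Claude

*Autonomous unpublished manuscript*

We study the asynchronous gossip method in which $N\ge2$ agents on a connected network minimize a sum of convex functions over a closed convex set. Each agent uses Gaussian forward differences, a step size equal to the reciprocal of its update count, and a proportional smoothing radius. The functions are finite everywhere but Lipschitz only on the constraint set, although the method evaluates them outside it. We prove that the method converges with probability 1 on all such solvable problems if and only if the set is hyperbolic, that is, lies within a bounded distance of its recession cone. On every other set there is a problem whose objective values tend to infinity with positive probability from every starting point. We also show that moving the evaluations slightly toward each agent's starting point restores convergence on every closed convex set.

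## 1. Introduction

Yuan [1] combined randomized gossip [2] with the Gaussian gradient-free oracle of [3] to minimize a sum of convex functions over a closed convex set $\mathcal X$. Theorem 5 of [1] asserts convergence with probability 1 when the functions are finite on $\mathbb R^d$ and Lipschitz on $\mathcal X$. This is a natural assumption for a projected subgradient method, which never looks outside $\mathcal X$. A Gaussian oracle does look outside, at a vanishing distance, and there only convexity restrains the functions.

We ask for which sets $\mathcal X$ convexity is enough. It turns out to be enough for compact sets, polyhedra, cones, and the region above a hyperbola, but not for the region above a parabola.

*Literature Review.* Projected distributed subgradient methods are analyzed in [4] under a bound on the subgradients at feasible points. Step sizes based on local update counts appear in [5, 6]. The analyses of two-point methods for nonsmooth convex functions in [3, 7, 8] use a Lipschitz bound that covers the queried points. The work in [9] relaxes this to polynomial growth of the subgradients. When $\mathcal X$ contains a known ball, bounded perturbations can be kept feasible by shrinking the set [10]. Randomized difference methods can also be stabilized by expanding truncations [11], and instability of a one-measurement scheme is discussed in [12]. We know of no earlier work that determines which constraint sets make assumptions outside the set unnecessary. Hyperbolic sets themselves are a known class in convex geometry [13].

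We make two contributions, both for $N\ge2$ agents and under the assumptions of [1].

(i) We find the exact range of validity of [1, Theorem 5]. It holds on hyperbolic sets, however fast the functions grow outside (Theorem 4). It fails on every other closed convex set, for every connected network and every smoothing constant, even if all subgradients at feasible points are bounded (Theorem 10).

(ii) We give a modification that converges on every closed convex set (Theorem 4). It adapts the shrinking idea of [10], but needs no interior point, Lipschitz constant, or coordination. It still uses two function values per update.

*Notation and Terminology.* Norms are Euclidean, $\mathbb B(y,\rho)$ is a closed ball, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. We write $\hat x=x/\|x\|$ and $s_+=\max\{s,0\}$. The letter $C$ denotes a finite deterministic constant that may change from line to line. Standard facts about recession cones can be found in [14].

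## 2. Problem Formulation

### 2.1. Constrained Multiagent Optimization

The problem is
$$\min_{x\in\mathcal X} f(x),\qquad f=\sum_{i=1}^N f^i, \tag{1}$$
where $\mathcal X\subseteq\mathbb R^d$ is nonempty, closed, and convex. We call (1) *admissible* if each $f^i:\mathbb R^d\to\mathbb R$ is convex, its restriction to $\mathcal X$ is Lipschitz, and the optimal set $\mathcal X^*$ is nonempty. These are the assumptions of [1].

Let $K=\{r:\mathcal X+r\subseteq\mathcal X\}$ be the recession cone of $\mathcal X$, and let $K^\circ$ be its polar cone. The set $\mathcal X$ is *hyperbolic* if
$$\sup_{x\in\mathcal X}\operatorname{dist}(x,K)<\infty .$$
The sum of a compact convex set and a closed convex cone is hyperbolic, and hence so is every polyhedron. In the plane, $\{x_2\ge\sqrt{1+x_1^2}\}$ is hyperbolic and $\{x_2\ge x_1^2\}$ is not.

For any $\mathcal X$, the optimality condition for the projection gives
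$$u-\Pi_{\mathcal X}[u]\in K^\circ\qquad(u\in\mathbb R^d). \tag{2}$$

### 2.2. Gossip Algorithm

The $N\ge2$ agents are the nodes of a fixed connected undirected graph. At iteration $k\ge1$ an edge $\{I_k,J_k\}$ is drawn and its endpoints become active. The draws are independent and identically distributed, and every edge has positive probability. Let $\pi^i$ be the probability that agent $i$ is active, and let $\mathcal F_k$ be the history before iteration $k$.

For the iterates $x_k^1,\dots,x_k^N$, put $\bar x_k=\frac1N\sum_i x_k^i$ and
$$\Delta_k^2=\sum_i\|x_k^i-\bar x_k\|^2,\qquad U_k(z)=\sum_i\|x_k^i-z\|^2=\Delta_k^2+N\|\bar x_k-z\|^2 .$$
Averaging the two active iterates preserves $\bar x_k$ and lowers $\Delta_k^2$ by $\frac12\|x_k^{I_k}-x_k^{J_k}\|^2$. The expected decrease is a quadratic form that vanishes only at consensus. Hence there is $\kappa\in(0,\frac12)$ such that
$$\mathbb E\big[\tfrac12\|x_k^{I_k}-x_k^{J_k}\|^2\mid\mathcal F_k\big]\ge2\kappa\Delta_k^2 . \tag{3}$$

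Let $1/\sigma_k^i$ be one plus the number of times agent $i$ was active before iteration $k$. Hoeffding's inequality and the Borel–Cantelli lemma give $1/\sigma_k^i=k\pi^i+O(k^{2/3})$. Thus, with probability 1,
$$\sigma_k:=\max_i\sigma_k^i=O(1/k),\qquad e_k:=\max_i|\pi^i\sigma_k^i-1/k|=O(k^{-4/3}). \tag{4}$$

## 3. Convergence of the Gradient-Free Method

Fix $\mu>0$ and put $\mu_k^i=\mu\sigma_k^i$. The vectors $\nu_k^i$ are independent standard Gaussians, independent of the edges.

**The Original and the Anchored Method**

*Initialize:* fix $x_1^i\in\mathcal X$ for each agent $i$.

*Iteration* ($k\ge1$): inactive agents keep their iterates. Each active agent $i$ computes $\varphi_k=\frac12(x_k^{I_k}+x_k^{J_k})$ and
$$\mathsf G_k^i=\frac{f^i(y_k^i+\mu_k^i\nu_k^i)-f^i(y_k^i)}{\mu_k^i}\,\nu_k^i,\qquad x_{k+1}^i=\Pi_{\mathcal X}\big[\varphi_k-\sigma_k^i\mathsf G_k^i\big]. \tag{5}$$

- The *original method*, which is that of [1], takes $y_k^i=x_k^i$.
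- The *anchored method* takes $y_k^i=x_k^i+\sqrt{\sigma_k^i}\,(x_1^i-x_k^i)$.

The first lemma shows how convexity limits the slope of a function just outside $\mathcal X$.

**Lemma 1.** *Let $F:\mathbb R^d\to\mathbb R$ be convex and $L$-Lipschitz on $\mathcal X$, and let $a\in\mathcal X$. There is $C$ such that the following hold for all $x\in\mathcal X$.*

*(a) If $\mathcal X$ is hyperbolic, then $F$ is $C(1+\|x\|)$-Lipschitz on $\mathbb B(x,1)$.*

*(b) For any $\mathcal X$ and all $\lambda\in(0,1]$, $F$ is $C(1+\|x\|)$-Lipschitz on $\mathbb B((1-\lambda)x+\lambda a,\lambda)$.*

*Proof.* If $F-F(y)\le D$ on $\mathbb B(y,2\rho)$, then convexity gives $|F-F(y)|\le D$ there, so $F$ is $(2D/\rho)$-Lipschitz on $\mathbb B(y,\rho)$. Only upper bounds are therefore needed.

(a) For $r\in K$, $u\in\mathbb R^d$, and $n\ge1$,
$$F\big((1-\tfrac1n)u+\tfrac1n(a+nr)\big)\le(1-\tfrac1n)F(u)+\tfrac1nF(a)+L\|r\| .$$
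Letting $n\to\infty$ gives $F(u+r)\le F(u)+L\|r\|$. Write $x=u+r$ with $r\in K$ and $\|u\|\le C$. For $\|z\|\le2$ we obtain $F(x+z)\le F(u+z)+L\|r\|\le C(1+\|x\|)$. Since $F(x)\ge F(a)-L\|x-a\|$, the claim follows.

(b) Put $y=(1-\lambda)x+\lambda a\in\mathcal X$. We have $F(y+\lambda z)\le(1-\lambda)F(x)+\lambda F(a+z)$ and $F(y)\ge F(x)-\lambda L\|x-a\|$. Hence, for $\|z\|\le2$,
$$F(y+\lambda z)-F(y)\le\lambda\big(F(a+z)-F(a)+2L\|x-a\|\big)\le C\lambda(1+\|x\|).\qquad\square$$

The oracle in (5) need not have a mean, so we use a truncated form of the smoothing identity of [3].

**Lemma 2.** *Let $F$ be convex on $\mathbb R^d$ and $\Lambda$-Lipschitz on $\mathbb B(y,\rho)$, where $0<\rho\le\infty$. For $s>0$ and a standard Gaussian $\nu$, put*
$$\widetilde{\mathsf G}=\frac{F(y+s\nu)-F(y)}{s}\,\nu\,\mathbf 1_{\{s\|\nu\|\le\rho\}} .$$
*Then $\|\widetilde{\mathsf G}\|\le\Lambda\|\nu\|^2$. There is $\omega$ with $0\le1-\omega\le(d+2)s^2/\rho^2$ such that, for all $z$,*
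$$\langle\mathbb E\widetilde{\mathsf G},y-z\rangle\ge\omega\,(F(y)-F(z))-2s\Lambda\sqrt d .$$
*If $\rho=\infty$, then $\mathbb E\widetilde{\mathsf G}=\mathbb E\nabla F(y+s\nu)$.*

*Proof.* The norm bound is immediate. Let $\phi$ be the Gaussian density and $\phi_0$ its value at radius $\rho/s$. The function $\chi=(\phi-\phi_0)_+$ has gradient $-u\phi(u)\mathbf 1_{\{s\|u\|<\rho\}}$ almost everywhere. Integration by parts gives
$$\mathbb E\widetilde{\mathsf G}=\int\nabla F(y+su)\,\chi(u)\,du .$$
For $s\|u\|<\rho$, convexity gives $\langle\nabla F(y+su),y-z\rangle\ge F(y)-F(z)-2s\Lambda\|u\|$. Since $0\le\chi\le\phi$, the inequality follows with $\omega=\int\chi$. Applying the identity to linear functions yields
$$1-\omega=\tfrac1d\,\mathbb E\big[\|\nu\|^2\mathbf 1_{\{s\|\nu\|>\rho\}}\big]\le(d+2)s^2/\rho^2.\qquad\square$$

**Lemma 3** (see [15]). *Let $u_k,g_k,a_k,b_k$ be nonnegative adapted random variables with $\mathbb E[u_{k+1}\mid\mathcal F_k]\le(1+a_k)u_k-g_k+b_k$. If $\sum_k(a_k+b_k)<\infty$ with probability 1, then with probability 1, $u_k$ has a finite limit and $\sum_kg_k<\infty$.*

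**Theorem 4.** *Let problem (1) be admissible. Suppose that either $\mathcal X$ is hyperbolic and the original method is used, or $\mathcal X$ is arbitrary and the anchored method is used. Then, with probability 1, all the sequences $\{x_k^i\}$ converge to the same point of $\mathcal X^*$.*

*Proof.* Put $\rho_k^i=\sqrt{\sigma_k^i}$. In both cases, Lemma 1 shows that $f^i$ is $C(1+\|x_k^i\|)$-Lipschitz on $\mathbb B(y_k^i,\rho_k^i)$. Let $\widetilde{\mathsf G}_k^i$ equal $\mathsf G_k^i$ if $\mu_k^i\|\nu_k^i\|\le\rho_k^i$, and zero otherwise.

By (4) and $\|\nu_k^i\|=o(\sqrt k)$, this cutoff acts only finitely often with probability 1. The iterates therefore coincide, for some $k_0$, with those of the process that uses $\widetilde{\mathsf G}$ from iteration $k_0$ on. It suffices to treat that process for each fixed $k_0$, conditionally on $\mathcal F_{k_0}$.

Fix $z\in\mathcal X^*$, and write $U_k=U_k(z)$ and $\Lambda_k=(1+U_k)^{1/2}$. For an active agent,
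$$\|\widetilde{\mathsf G}_k^i\|\le C\Lambda_k\|\nu_k^i\|^2,\qquad\|y_k^i-x_k^i\|\le C\sqrt{\sigma_k}\,\Lambda_k,\qquad\|\varphi_k-x_k^i\|\le\Delta_k .$$
Since the projection is nonexpansive, (3) gives
$$\mathbb E[U_{k+1}\mid\mathcal F_k]\le U_k-2\kappa\Delta_k^2-2\sum_i\pi^i\sigma_k^i\big\langle\mathbb E[\widetilde{\mathsf G}_k^i\mid\mathcal F_k],y_k^i-z\big\rangle+C\sigma_k\Lambda_k\Delta_k+C\sigma_k^{3/2}\Lambda_k^2 .$$
The points $y_k^i$, $\bar x_k$, and $z$ lie in $\mathcal X$, where $f^i$ is Lipschitz. By Lemma 2, the $i$th inner product is at least
$$f^i(\bar x_k)-f^i(z)-C\Delta_k-C\sqrt{\sigma_k}\,\Lambda_k .$$
Replacing the coefficient $\pi^i\sigma_k^i$ of $f^i(\bar x_k)-f^i(z)$ by $1/k$ costs at most $Ce_k\Lambda_k$. By Young's inequality, the terms linear in $\Delta_k$ total at most $\kappa\Delta_k^2+C\sigma_k^2\Lambda_k^2$. Hence
$$\mathbb E[U_{k+1}\mid\mathcal F_k]\le U_k-\kappa\Delta_k^2-\frac2k\big(f(\bar x_k)-f(z)\big)+C\big(\sigma_k^{3/2}+e_k\big)(1+U_k).$$

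By (4) and Lemma 3, with probability 1, $U_k$ converges, $\Delta_k\to0$, and $\liminf_kf(\bar x_k)=f(z)$. Apply this to a countable dense subset of $\mathcal X^*$. With probability 1, $\|\bar x_k-z\|$ then converges for every $z\in\mathcal X^*$. The bounded sequence $\bar x_k$ has a cluster point in $\mathcal X^*$, so it converges to that point. So does each $x_k^i$. $\square$

*Remark 5.* The argument in [1] uses the Lipschitz constant on $\mathcal X$ in estimates that require one on $\mathbb R^d$. These estimates can fail even for compact $\mathcal X$: the Gaussian smoothing of $\exp(\|x\|^4)$ is infinite. If the $f^i$ are globally Lipschitz, the proof above applies to the original method on any $\mathcal X$, so the conclusion of [1] is correct under that stronger assumption.

## 4. Divergence on Nonhyperbolic Sets

This section concerns the original method. A nonhyperbolic set has supporting hyperplanes arbitrarily far from the origin, and a finite convex function can be as steep as we like behind each of them. We build a Lipschitz function whose valley leads the iterates past the points of contact. An evaluation behind one of the hyperplanes can then throw an agent much farther out, and the cycle repeats.

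Until the proof of Theorem 10, we assume that $\mathcal X$ is not hyperbolic, contains $0$, and contains no line.

### 4.1. Construction of the Valley

The cone $K$ is pointed, so $K^\circ$ has nonempty interior. Every limit of $\hat x$ as $\|x\|\to\infty$ in $\mathcal X$ belongs to $K$, so
$$\operatorname{dist}(\hat x,K)\to0\qquad(x\in\mathcal X,\ \|x\|\to\infty). \tag{6}$$
Consequently, for each $p\in\operatorname{int}K^\circ$ there are $c>0$ and $C$ with $\langle p,x\rangle\le C-c\|x\|$ on $\mathcal X$. The sets $\{x\in\mathcal X:\langle p,x\rangle\ge s\}$ are therefore compact. There is also an affine function $\ell$ with
$$\|x\|\le\ell(x)\le C(1+\|x\|)\qquad(x\in\mathcal X). \tag{7}$$

The function $\operatorname{dist}(x,K)=\sup\{\langle p,x\rangle:p\in K^\circ,\ \|p\|\le1\}$ is unbounded on $\mathcal X$. We can thus choose unit vectors $p_m\in\operatorname{int}K^\circ$ and points $v_m\in\mathcal X$ such that
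$$h_m:=\langle p_m,v_m\rangle=\max_{x\in\mathcal X}\langle p_m,x\rangle\to\infty .$$
Along a subsequence, $\hat v_m$ tends to a unit vector $r\in K$. Since $-r\notin K$, (6) gives $c_0\in(0,1]$ with
$$Q(x):=\|x\|+\langle r,x\rangle\ge c_0\|x\|\qquad\text{for all large }x\in\mathcal X. \tag{8}$$

Write $x=tr+x^\perp$ with $t=\langle r,x\rangle$, and put $t_m=\langle r,v_m\rangle$ and $t_0=0$. Let $\varepsilon\in(0,\frac13]$, to be fixed in Lemma 8, and put $\delta=\varepsilon/100$. Pass to a further subsequence with
$$t_1\ge12/\varepsilon,\qquad t_{m+1}\ge2t_m,\qquad\|v_m^\perp\|\le\delta\,2^{-m-3}t_m .$$
Since $h_m\ge0$, we have $-\delta\le\langle p_m,r\rangle\le0$.

Let $\gamma$ vanish on $(-\infty,0]$ and interpolate linearly between the values $\gamma(t_m)=v_m^\perp$. Its slope on $[t_{m-1},t_m]$ has norm at most $\delta2^{-m-1}$. Hence the norms $\beta_m$ of the jumps of $\gamma'$ at $t_m$, $m\ge0$, sum to at most $\delta$. The polygonal path
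$$\Gamma=\{sr+\gamma(s):s\ge0\}$$
joins $0,v_1,v_2,\dots$ and lies in $\mathcal X$. Define
$$F(x)=\|x\|-t+\varepsilon\big(\|x\|+\|x^\perp-\gamma(t)\|+\psi(t)\big),\qquad\psi(t)=\sum_{m\ge0}\beta_m(t-t_m)_+ . \tag{9}$$
The term $\psi$ compensates for the bends of $\gamma$. It is a control function in the sense of [16].

**Lemma 6.** *(a) $F$ is convex and $3$-Lipschitz, $F(0)=0$, and $F(x)\ge\varepsilon\|x\|$. Moreover, $\|\nabla F(x)-(\hat x-r)\|\le3\varepsilon$ almost everywhere.*

*(b) For $z,z'\in\Gamma$, one has $\|z-z'\|\le(2/\varepsilon)|F(z)-F(z')|$.*

*(c) If $z$ is a point of $\Gamma$ nearest to $x$ and $\rho=\|x-z\|$, then*
$$F(x)-F(z)\ge\frac{\varepsilon\rho}2+\frac{\rho^2}{4(1+\|x\|)} .$$

*Proof.* (a) For $\|u\|\le1$, the function $\psi(t)-\langle u,\gamma(t)\rangle$ has nondecreasing slope. Adding $\langle u,x^\perp\rangle$ and taking the supremum over $u$ shows that $\|x^\perp-\gamma(t)\|+\psi(t)$ is convex. The expression multiplied by $\varepsilon$ in (9) is $3$-Lipschitz and at least $\|x\|$, which gives the other claims.

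(b) For $z\in\Gamma\setminus\{0\}$ we have $\|\hat z-r\|\le\delta$. The derivative of $F(sr+\gamma(s))$ is therefore at least $-2\delta+\varepsilon(1-2\delta)\ge0.9\varepsilon$, while the path has speed at most $1+\delta$.

(c) If $z=0$, minimality gives $t\le\delta\|x\|$. Then $F(x)\ge(1-\delta+\varepsilon)\rho$, which suffices.

Otherwise $z=sr+\gamma(s)$ with $s>0$. The two one-sided optimality conditions give $|t-s|\le\delta\rho$, and hence $|\langle\hat z,x-z\rangle|\le2\delta\rho$. It follows that
$$\|x\|-\|z\|\ge-2\delta\rho,\qquad\|x^\perp-\gamma(t)\|\ge(1-2\delta)\rho,\qquad\psi(t)-\psi(s)\ge-\delta\rho .$$
Furthermore,
$$(\|x\|-t)-(\|z\|-s)=\langle\hat z-r,x-z\rangle+\|x\|-\langle\hat z,x\rangle\ge-\delta\rho+\frac{\|x\|^2-\langle\hat z,x\rangle^2}{2\|x\|}.$$
The last numerator equals $\rho^2-\langle\hat z,x-z\rangle^2\ge\rho^2/2$. Since $\varepsilon(1-5\delta)-\delta\ge\varepsilon/2$, these bounds prove (c). $\square$

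### 4.2. Motion along the Valley

From now on $f^2=\dots=f^N=0$, so these agents only average. We group the iterations into *rounds*, where round $j$ ends with the $j$th update of agent 1. Subscripts $j$ and $l$ refer to the state and the history at the start of a round.

Let $\varphi_j^i$ be the position of agent $i$ after all the averagings of round $j$. Then $x_{j+1}^i=\varphi_j^i$ for $i\ne1$, and
$$x_{j+1}^1=\Pi_{\mathcal X}\big[\varphi_j^1-\mathsf G_j/j\big],\qquad\frac{\mathsf G_j}{j}=\frac{f^1(x_j^1+\mu\nu_j/j)-f^1(x_j^1)}{\mu}\,\nu_j . \tag{10}$$
The edge sequences of the rounds are independent, identically distributed, and independent of the Gaussians $\nu_j$. The state therefore forms a Markov chain.

The *free process* is the one with $f^1=F$. It satisfies
$$\|\mathsf G_j\|\le3\|\nu_j\|^2,\qquad\|\bar x_{j+1}-\bar x_j\|\le3\|\nu_j\|^2/j. \tag{11}$$
We measure its distance from the valley by
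$$w_j^2=\min_{z\in\Gamma}U_j(z)=\Delta_j^2+N\operatorname{dist}(\bar x_j,\Gamma)^2 .$$

**Lemma 7.** *There are constants $C_0\ge1$ and $c_1>0$ independent of $\varepsilon$, and a constant $A_0$ depending on $\varepsilon$, such that the free process has the following properties.*

*(a) For every $\mathcal F_j$-measurable $z\in\mathcal X$,*
$$\mathbb E[U_{j+1}(z)\mid\mathcal F_j]\le U_j(z)-\kappa\Delta_j^2-\frac2j\big(F(\bar x_j)-F(z)\big)+\frac{C_0}{j^2}.$$

*(b) If $V_j$ is $U_j(0)$, $\Delta_j^2$, or $w_j^2$, then $\mathbb E[V_{j+1}\mid\mathcal F_j]\le V_j+C_0/j^2$, and for $s>0$,*
$$\mathbb P\Big(\sup_{l\ge j}V_l\ge s\Bigm|\mathcal F_j\Big)\le\frac{V_j+2C_0/j}{s}.$$

*(c) If $w_j>A_0/j$, then*
$$\mathbb E[w_{j+1}\mid\mathcal F_j]\le w_j-\frac{c_1}j\Big(\varepsilon+\frac{w_j}{1+\|\bar x_j\|}\Big).$$

*Proof.* (a) By (3), the first averaging of the round lowers $U_j(z)$ by at least $2\kappa\Delta_j^2$ in expectation. Later averagings do not raise it, and $\|\varphi_j^1-x_j^1\|\le2\Delta_j$. By nonexpansiveness and Lemma 2 with $\rho=\infty$, the expected change caused by (10) is at most
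$$-\frac2j\big(F(\bar x_j)-F(z)\big)+\frac{C\Delta_j}j+\frac C{j^2}.$$
Young's inequality completes the proof.

(b) In (a), take $z=0$, $z=\bar x_j$, or a point of $\Gamma$ nearest to $\bar x_j$, respectively. Then apply the maximal inequality to the nonnegative supermartingale $V_j+C_0\sum_{l\ge j}l^{-2}$.

(c) Use (a) at a nearest point, Lemma 6(c), and $\kappa\Delta_j^2/2\ge\varepsilon\Delta_j/j-1/(2\kappa j^2)$. With $c=\min\{\kappa/2,1/(2N)\}$, this gives
$$\mathbb E[w_{j+1}^2\mid\mathcal F_j]\le w_j^2-\frac{c\,w_j}j\Big(\varepsilon+\frac{w_j}{1+\|\bar x_j\|}\Big)+\frac C{j^2}.$$
For $A_0=2C/(c\varepsilon)$ and $w_j>A_0/j$, the last term is at most half of the subtracted term. Jensen's inequality and $\sqrt{w^2-a}\le w-a/(2w)$ give (c) with $c_1=c/4$. $\square$

Call round $j$ *centered* if $w_j\le A_0/j$. We will repeatedly use the following consequence of optional stopping. If $V_j\ge0$ has conditional drift at most $-a/j$ from round $j_1$ until a stopping time $\theta$, where $a>0$, then
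$$\mathbb E\Big[\sum_{j_1\le j<\theta}\frac1j\Bigm|\mathcal F_{j_1}\Big]\le\frac{V_{j_1}}a. \tag{12}$$
In particular, $\theta$ is finite, and the same bound holds for the conditional mean of $\log(\theta/j_1)$.

The next lemma says that the free process passes within a bounded number of smoothing radii of $v_m$, from whatever direction it arrives.

**Lemma 8.** *If $\varepsilon$ is small enough, there are constants $\eta\in(0,1)$ and $A,B,j_{\min}\ge1$ such that the following holds for every $m$. Let the free process start in round $j_0\ge j_{\min}$ with*
$$R:=\|\bar x_{j_0}\|\ge B\|v_m\|,\qquad\Delta_{j_0}\le\eta R .$$
*Then, with probability at least $3/4$, there is a round $j\in[j_0,\,j_0e^{200NR^2}]$ such that*
$$\|x_j^1-v_m\|\le A/j,\qquad\|x_l^1\|\ge\varepsilon\|v_m\|/4\quad(j_0\le l\le j).$$

*Proof.* Take $j_{\min}\ge C_0$ and $\eta=\varepsilon c_0/100$. Put $H_j=F(\bar x_j)-F(v_m)$, and let $\zeta$ be the first round with $H_j\le0$. Since $F(v_m)\ge12$, Lemma 7(a) shows that $U_j(0)$ has drift at most $-1/j$ before $\zeta$. Also $U_{j_0}(0)\le2NR^2$. By (12), $\zeta$ is finite and
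$$\mathbb P\big(\zeta>j_0e^{200NR^2}\big)\le0.01. \tag{13}$$

*Step 1: reaching the valley far from the origin.* In this step $C$ does not depend on $\varepsilon$. The constant $B$ is chosen after $\varepsilon$, so $R$ may be taken as large as needed.

Let $\tau$ be the first round that is centered or satisfies one of
$$Q(\bar x_j)\le c_0R/2,\qquad1+\|\bar x_j\|\ge20R,\qquad\Delta_j\ge\varepsilon c_0R/8. \tag{14}$$
By Lemma 7(b), each of the last two conditions has probability at most $0.01$ of ever occurring.

By Lemma 7(c) and concavity, $\log(1+w_j/(20\varepsilon R))$ has drift at most $-c_1/(20Rj)$ before $\tau$. Since $w_{j_0}^2\le2NR^2$, (12) gives
$$\mathbb E\sum_{j_0\le j<\tau}\frac1j\le CR\log\frac1\varepsilon. \tag{15}$$

For $j<\tau$ we have $\|\bar x_j\|\ge c_0R/4$. Put $u_j=\bar x_j/\|\bar x_j\|$. By (2) and (10),
$$\bar x_{j+1}-\bar x_j=-(\mathsf G_j/j+n_j)/N,\qquad n_j\in K^\circ,\quad\|n_j\|\le\|\mathsf G_j\|/j .$$
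Convexity of $Q$ gives
$$Q(\bar x_{j+1})-Q(\bar x_j)\ge-\frac1N\big\langle u_j+r,\ \mathsf G_j/j+n_j\big\rangle. \tag{16}$$
By (6), $\langle u_j+r,n_j\rangle\le\operatorname{dist}(u_j,K)\|n_j\|\le\varepsilon\|n_j\|$. Lemmas 2 and 6(a), together with $\|\hat x-\hat y\|\le2\|x-y\|/\|y\|$, give
$$\big\|\mathbb E[\mathsf G_j\mid\mathcal F_j]-(u_j-r)\big\|\le3\varepsilon+\frac{2(\Delta_j+\mu\sqrt d)}{\|\bar x_j\|}\le5\varepsilon .$$
The vectors $u_j+r$ and $u_j-r$ are orthogonal. The right side of (16) therefore has conditional mean at least $-C\varepsilon/j$. Its conditional variance is at most $C/j^2$, so the martingale part of its sum is bounded in $L^2$ by $C$.

Since $Q(\bar x_{j_0})\ge c_0R$ by (8), Markov's inequality and (15) yield
$$\mathbb P\big(Q(\bar x_\tau)\le c_0R/2\big)\le C\varepsilon\log(1/\varepsilon)+C/R .$$
Fix $\varepsilon$, and then $B\ge16/(\varepsilon c_0)$, so that this is at most $0.01$.

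With probability at least $0.97$, round $\tau$ is then centered and none of (14) holds up to $\tau$. On this event $H_j\ge1$ and $\|x_j^1\|\ge c_0R/8\ge\varepsilon\|v_m\|/4$ for $j\le\tau$.

*Step 2: halving the height above $v_m$.* Constants may now depend on $\varepsilon$, but not on $m$ or $j_{\min}$. Lemma 6(b) gives
$$\sqrt{U_j(z)}\le C\big(w_j+|F(\bar x_j)-F(z)|\big)\qquad(z\in\Gamma). \tag{17}$$

Condition on a centered round $j_1<\zeta$. Let $D$ satisfy $j_1D\ge C_0$, and suppose that either $D/2\le H_{j_1}\le D\le1$, or $D=2$ and $H_{j_1}\ge1$. We claim that, with probability at least
$$1-C_1/\sqrt{j_1D}, \tag{18}$$
some centered round $j\in(j_1,\zeta)$ has $D/4\le H_j\le D/2$.

If $D\le1$, choose $z\in\Gamma$ with $F(z)=F(v_m)-D$. Then $U_{j_1}(z)\le CD^2$ by (17), and $U_j(z)$ has drift at most $-D/j$ before $\zeta$. Hence
$$\mathbb E\sum_{j_1\le j<\zeta}\frac1j\le CD. \tag{19}$$
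It follows that
$$\mathbb E\sum_{j_1\le j<\zeta}\frac1{j^2}\le\frac{CD}{j_1}, \tag{20}$$
and (20) is trivial when $D=2$.

Let $\theta\le\zeta$ be the first round after $j_1$ with $H_\theta\le3D/8$, and let $\theta'$ be the first centered round at or after $\theta$. By (11), Chebyshev's inequality, and (20), the probability that $|H_{j+1}-H_j|>D/16$ for some $j\in[j_1,\theta)$ is at most $C/(j_1D)$.

By Lemma 7(b) and (20), $\mathbb Ew_\theta^2\le CD/j_1$. Lemma 7(c), (11), and (12) then give
$$\mathbb E\sum_{\theta\le j<\theta'}|H_{j+1}-H_j|\le C\,\mathbb E\sum_{\theta\le j<\theta'}\frac1j\le C\,\mathbb Ew_\theta\le C\sqrt{D/j_1}.$$
The sum on the left thus exceeds $D/16$ with probability at most $C/\sqrt{j_1D}$. Outside these two exceptional events, $H_j\in[D/4,D/2]$ throughout $[\theta,\theta']$. This proves the claim.

*Step 3: reaching the scale of the smoothing radius.* Apply the claim at $\tau$ with $D=2$, and let $j_*$ be the centered round obtained. Then apply it successively with $D=1,\frac12,\frac14,\dots$, as long as $D\ge j_{\min}/j_*$. The failure probabilities in (18) are bounded by a geometric series, and their total is at most $5C_1/\sqrt{j_{\min}}$.

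If every application succeeds, we reach a centered round $j<\zeta$ with $0<H_j\le j_{\min}/j_*$. By (19) with $D=1$, there is a constant $C_2$ such that $\zeta\le C_2j_*$ except with probability $0.01$. Then $H_j\le C_2j_{\min}/j$, and (17) gives $\|x_j^1-v_m\|\le A/j$ for a constant $A$ depending on $j_{\min}$.

Choose $j_{\min}$ so large that $5C_1/\sqrt{j_{\min}}\le0.01$ and $A_0^2/j_{\min}^2+2C_0/j_{\min}\le0.01$. By Lemma 7(b), $w_l\le1$ for all $l\ge\tau$ except with probability $0.01$. For $\tau\le l<\zeta$ we then have
$$\|x_l^1\|\ge\|\bar x_l\|-1\ge F(v_m)/3-1\ge\varepsilon\|v_m\|/4 .$$
Together with (13), the exceptional probabilities total less than $1/4$. $\square$

### 4.3. Steep Growth outside the Constraint Set

Fix $\varepsilon$, $\Gamma$, and $F$ as in Lemma 8, and put $S_j=\sum_i\ell(x_j^i)$. By (7), there is a constant $C_\ell$ with
$$\Delta_j\le\sum_i\|x_j^i\|\le S_j\le C_\ell(1+\|\bar x_j\|). \tag{21}$$
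Averaging preserves $S_j$. At the end of a round, the partner of agent 1 stays at $\varphi_j^1$, so $\ell(\varphi_j^1)\le S_j/2$. Therefore, whatever $f^1$ is,
$$S_{j+1}\ge S_j/2. \tag{22}$$

Let $q_1=\mathbb P(\xi>A/\mu)$ for a standard normal $\xi$. Choose $b\ge\mu$ such that
$$\mathbb P\big(\sup_j\mu\|\nu_j\|/j>b\big)\le q_1/4, \tag{23}$$
and define the compact sets $Z_m=\{x\in\mathcal X:\langle p_m,x\rangle\ge h_m-b\}$.

The averagings in $n_0$ consecutive rounds compose to a random $N\times N$ matrix. By (3), its expected squared Frobenius distance from the exact averaging matrix is at most $N(1-2\kappa)^{n_0}$. Choose $n_0\ge j_{\min}$ so that this distance is at most $\eta/(2C_\ell)$ with probability at least $1/2$.

Call a block of $n_0$ rounds *quiet* if this bound holds and $\|x_{l+1}^1-\varphi_l^1\|\le3$ in each of its rounds. During a quiet block starting at $j$, the mean moves by at most $3n_0$. By (21),
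$$\Delta_{j+n_0}\le\tfrac\eta2(1+\|\bar x_j\|)+3n_0. \tag{24}$$

Without changing $\Gamma$ or $F$, we now select and relabel a subsequence of the triples $(p_m,v_m,h_m)$, together with levels $R_m$. Put $R_0=1$. Given $R_{m-1}$, choose the $m$th triple so that
$$\min\{\varepsilon\|v_m\|/4,\ h_m-b\}\ge2R_{m-1}.$$
Then, using (21) and (24), choose $R_m$ so large that the following hold.

1. $Z_m\subseteq\{2R_{m-1}\le\|x\|<R_m\}$. In particular, the sets $Z_m$ are disjoint.
2. A quiet block starting with $S_j\ge R_m$ keeps $\|\bar x_l\|\ge B\|v_m\|$ throughout, and ends in a state satisfying the hypotheses of Lemma 8.

For positive weights $M_m$, define
$$f^1(x)=F(x)+\sum_{m\ge1}M_m\big(\langle p_m,x\rangle-h_m\big)_+^2. \tag{25}$$
Since $h_m\to\infty$, the sum is locally finite. It is convex and differentiable, and it vanishes on $\mathcal X$ together with its gradient. Thus, for any weights, the problem is admissible, $\mathcal X^*=\{0\}$, and all subgradients of $f^1$ at points of $\mathcal X$ have norm at most $3$.

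We say that round $j$ *crosses hyperplane $m$* if $\langle p_m,x_j^1+\mu\nu_j/j\rangle>h_m$.

**Lemma 9.** *There is $q>0$ with the following property. For all $T,Y\ge1$ there are an integer $T'\ge T$ and a number $M$ such that, if*

- *$M_{m'}\ge M$ for all $m'\ge m$, and*
- *the process for (25) starts in a round $j\le T$ with $R_m\le S_j<Y$,*

*then with probability at least $q$ it reaches $S\ge Y$ by round $T'$ without first falling below $2R_{m-1}$. The numbers $q,T',M$ do not depend on $m$ or on the weights.*

*Proof.* Suppose that $\|\nu_l\|\le1$, and that $\langle p_{m'},\nu_l\rangle\le0$ if $x_l^1$ lies in some $Z_{m'}$. Then round $l$ crosses no hyperplane, so $\|x_{l+1}^1-\varphi_l^1\|\le3$. Given the past and all the edges, this has probability at least $\frac12\mathbb P(\|\nu\|\le1)$. The first $n_0$ rounds are therefore quiet with probability at least
$$q_0=\tfrac12\big(\tfrac12\mathbb P(\|\nu\|\le1)\big)^{n_0}.$$
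Condition on such a block. It keeps $S\ge2R_{m-1}$, and it ends at a round $j_0\le T+n_0$ with $\|\bar x_{j_0}\|\le Y+3n_0$. Choose an integer
$$T'>(T+n_0)\exp\big(200N(Y+3n_0)^2\big).$$

Run the free process from this state with the same randomness. The two processes agree up to the start of the first round that crosses a hyperplane. In the first round with $\|x_l^1-v_m\|\le A/l$, the free process crosses hyperplane $m$ with conditional probability at least $q_1$.

By Lemma 8 and (23), the following therefore has probability at least $\frac34q_1-\frac14q_1=q_1/2$: a first crossing occurs before $T'$, its perturbation has length at most $b$, and $\|x^1\|\ge2R_{m-1}$ up to that round. If hyperplane $m'$ is crossed there, agent 1 lies in $Z_{m'}$, which forces $m'\ge m$.

For $j_0\le l<T'$, let $\mathcal E_l\in\mathcal F_l$ be the event that:

- no crossing occurs in rounds $j_0,\dots,l-1$;
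- $\|x^1\|\ge2R_{m-1}$ in rounds $j_0,\dots,l$;
- $x_l^1\in Z_{m'}$ for some $m'\ge m$.

On $\mathcal E_l$ the index $m'$ is unique. Put
$$\xi_l=\langle p_{m'},\nu_l\rangle,\qquad s_l=\frac l\mu\big(h_{m'}-\langle p_{m'},x_l^1\rangle\big)\in[0,bT'/\mu].$$
The events $\mathcal E_l\cap\{\xi_l>s_l\}$ are disjoint, and we have shown that their probabilities sum to at least $q_1/2$.

Choose $\alpha>0$ such that $\mathbb P(\xi>s+\alpha)\ge\frac12\mathbb P(\xi>s)$ for $0\le s\le bT'/\mu$. The vector $r'=r-\langle r,p_{m'}\rangle p_{m'}$ has norm at least $1/2$, and $\langle r',\nu_l\rangle$ is conditionally independent of $\xi_l$. Since $\mathbb P(\xi\le-1)>1/7$, the events
$$\mathcal E_l\cap\{\xi_l>s_l+\alpha\}\cap\{\langle r',\nu_l\rangle\le-\tfrac12\}$$
have total probability at least $q_1/28$.

On such an event $\langle r,\nu_l\rangle\le-\frac12$, because $\langle r,p_{m'}\rangle\le0$. Also $S\ge2R_{m-1}$ up to round $l$, by (21). If $S_l\ge Y$, we are done. Otherwise $\|x_l^1\|$ and $\|\varphi_l^1\|$ are less than $Y$, and $F\ge0$ gives
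$$f^1(x_l^1+\mu\nu_l/l)-f^1(x_l^1)\ge M(\mu\alpha/T')^2-3Y .$$
Choose $M$ so that the right side is at least $4\mu Y$. By (2), projection does not decrease $\langle r,\cdot\rangle$. Hence (10) gives
$$S_{l+1}\ge\langle r,x_{l+1}^1\rangle\ge-Y+2Y=Y .$$
The lemma follows with $q=q_0q_1/28$. $\square$

We can now prove the converse of the first case of Theorem 4.

**Theorem 10.** *Fix a connected network of $N\ge2$ agents with positive edge probabilities, and fix $\mu>0$. Let $\mathcal X$ be a nonempty closed convex set that is not hyperbolic. Then there is an admissible problem, with all subgradients at points of $\mathcal X$ bounded in norm by $3$, on which the original method satisfies*
$$\mathbb P\big(f(\bar x_k)\to\infty\big)>0$$
*for every choice of initial points. The supremum of this probability over the initial points is $1$.*

*Proof.* We first reduce to the setting above. Translate so that $0\in\mathcal X$, and write $\mathcal X=\mathcal X_0+W$, where $W$ is the lineality space and $\mathcal X_0\subseteq W^\perp$. Then $\mathcal X_0$ contains no line and is not hyperbolic. For objectives that depend only on the component in $W^\perp$, those components of the iterates follow the original method on $\mathcal X_0$. We may therefore assume that $\mathcal X$ contains no line, and use (25).

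Let $\tau_n$ be the first round with $S_j\ge R_n$. We define deterministic deadlines $T_n$ recursively, starting from $T_1=2$.

Stage $n$ begins at $\tau_n$, provided $\tau_n\le T_n$. It succeeds immediately if $S_{\tau_n}\ge R_{n+1}$. Otherwise it consists of successive trials with indices $m=n,n-1,\dots,\lceil n/2\rceil$, each an application of Lemma 9 with $Y=R_{n+1}$. The first trial uses $T=T_n$, and each later trial uses as $T$ the preceding $T'$.

Trial $m$ ends as soon as $S\ge R_{n+1}$, or $S<2R_{m-1}$, or round $T'$ is reached. In the first case the stage succeeds and stops. In the other two cases (22) ensures that $S\ge R_{m-1}$, so the next trial can begin.

Let $T_{n+1}$ be the deadline of the last possible trial, and let $M^{(n)}$ be the largest of the numbers $M$ required in stage $n$. Neither depends on the weights. We may therefore set
$$M_m=\max_{1\le n\le2m}M^{(n)} .$$
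Then $M_{m'}\ge M^{(n)}$ whenever $m'\ge n/2$, so Lemma 9 applies to every trial.

By the strong Markov property, stage $n$ fails with conditional probability at most $(1-q)^{n/2}$. If it succeeds, then $\tau_{n+1}\le T_{n+1}$ and $S_j\ge R_{\lceil n/2\rceil-1}$ on $[\tau_n,\tau_{n+1}]$. Consequently, on $\{\tau_n\le T_n\}$,
$$\mathbb P\big(S_j\to\infty\mid\mathcal F_{\tau_n}\big)\ge1-\sum_{n'\ge n}(1-q)^{n'/2}. \tag{26}$$
The mean changes only when agent 1 updates, and $f(x)\ge\varepsilon\|x\|$. By (21), $S_j\to\infty$ therefore implies $f(\bar x_k)\to\infty$.

The right side of (26) tends to $1$ as $n\to\infty$. Initial points with $S_1\ge R_n$ thus give the last assertion.

Finally, take arbitrary initial points, and choose $n$ so that the right side of (26) is positive. If $\lambda$ is large and $\|\nu_1+\lambda r\|\le1$, then (2), (10), and $f^1(x)\ge\varepsilon\|x\|$ give $\langle r,x_2^1\rangle\ge R_n$. Hence $\tau_n\le2\le T_n$ with positive probability, and (26) completes the proof. $\square$

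Theorems 4 and 10 together answer our question.

**Corollary 11.** *Fix a network and $\mu>0$ as in Theorem 10, and a nonempty closed convex set $\mathcal X$. The original method converges to an optimal point with probability 1, for every admissible problem on $\mathcal X$ and all initial points, if and only if $\mathcal X$ is hyperbolic.*

*Remark 12.* The function (25) has the same values and subgradients on $\mathcal X$ as the globally Lipschitz function $F$. A method that queries only feasible points cannot tell them apart. The divergence is caused entirely by evaluations whose distance from $\mathcal X$ tends to zero.

*Remark 13.* The proof uses $N\ge2$ through (22). A large step in an unfavorable direction may be projected back near the optimum. A lone agent would then lose all its outward progress, whereas the network retains at least half of $S_j$. Theorem 10 makes no claim for a single agent.

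## 5. Conclusion

For networks of at least two agents and convex objectives that are Lipschitz only on the constraint set, we have shown that the gradient-free gossip method of [1] converges on every solvable problem exactly when the set is hyperbolic. A vanishing shift of the evaluations toward each agent's starting point removes this restriction.

Two questions remain open. The weights in (25) grow very quickly, and we have not determined the slowest growth outside a given set that can cause divergence. It would also be useful to characterize the constraint sets on which a single agent always converges.
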